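# Power Grid AC-based State Estimation: Approximation Guarantees for Sparse Stealthy Attacks on Flow-Metered Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exposure of a grid to false data injection attack (FDIA) can be measured by how close a stealthy attack on $c$ meters can bring the AC state estimate to a target. Jin, Lavaei and Johansson studied this problem through semidefinite programming (SDP). Their performance bound depends on the unknown optimal attack, and it ensures neither sparsity nor stealth. This paper proves a priori guarantees in the same shunt-free model. Suppose that every line carries current and has real and reactive flow meters at both ends. For every topology, target and $\varepsilon\in(0,1]$, rounding a linear program gives an exactly stealthy attack whose objective is at most $1+\varepsilon$ times the optimum and which alters at most $8(3+2/\varepsilon)c$ meters. For other measurement sets, the factor 8 is replaced by a parameter $\kappa$, which is bounded under local conditions. With $n$ buses and maximum degree $\Delta$, the optimum can be matched using $O(\kappa c\log n+\Delta)$ meters. In contrast, the SDP with an isotropic rank penalty alters at least $\lfloor n/4\rfloor$ meters on a ring, whatever its sparsity weight. Assuming the Small-Set Expansion Hypothesis and P $\ne$ NP, the budget factor cannot be reduced below $1+1/\varepsilon$. For unrestricted measurement sets, no constant factors are achievable unless P = NP.**

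***Index Terms*—State estimation, false data injection attack, convexification, approximation algorithm, power system, security**

## I. Introduction

Grid operators act on a state estimate computed from remote meters. Bad data detection removes readings that are inconsistent with the power flow equations, but it cannot reject a corrupted data set that agrees with some other state [2]. An operator therefore needs to know how far the estimate can be moved by tampering with a limited number of meters. Under the AC model, this question combines quadratic equalities with a cardinality constraint. The aim of this paper is to answer it in polynomial time, up to factors that are known in advance.

### A. Related Work

For the DC model, Hendrickx et al. [3] showed that the sparsest stealthy attack is NP-hard to find in general, and that it is given by a minimum cut under full measurement. For the AC model, Hug and Giampapa [4] gave a graph-based upper bound on the number of meters needed. Zhao et al. [5] related the sparsest unobservable attacks on power injections to vertex cuts, and Iranpour and Narimani [6] designed sparse attacks with discrete selection variables. Li et al. [7] described stealthy AC data through the voltage ratios determined by branch flows. These works do not approximate the best attack on a given target under a budget.

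The closest work is that of Jin, Lavaei and Johansson [1], who relax this problem to an SDP with an $\ell_1$ penalty of weight $\alpha$. Their performance bound [1, Thm. 5] states that, for sufficiently large $\alpha$,

$$-2\alpha\|\hat{\boldsymbol\Delta}_{\mathcal B}\|_1\le g(\hat{\mathbf b})-g(\mathbf b^\star)\le\alpha\big(\|\hat{\boldsymbol\Delta}_{\mathcal B}\|_1-\|\hat{\boldsymbol\Delta}_{\mathcal B^c}\|_1\big).$$

Here $g$ is a relaxed and penalized objective, $\mathbf b^\star$ is its best $c$-sparse attack, $\mathcal B$ is the support of $\mathbf b^\star$, and $\hat{\boldsymbol\Delta}=\hat{\mathbf b}-\mathbf b^\star$. The bound does not control $\hat{\boldsymbol\Delta}$ or $\|\hat{\mathbf b}\|_0$, and stealth requires a separate rank-one condition. Later exactness results for SDP relaxations [8], [9] are local and do not address the cardinality constraint. I know of no earlier approximation ratio for this problem.

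Several tools below are borrowed. The linear program and its rounding are due to Kleinberg and Tardos [10], and the tree approximation of cuts is due to Räcke [11]. The trade-off between $1+\varepsilon$ and $1+1/\varepsilon$ appears for unbalanced cuts in [12]. Discretized labels and dynamic programs on trees are used for piecewise-constant signals in [13], [14]. The hardness proofs start from a theorem of Raghavendra, Steurer and Tulsiani [15] and from a subset-sum idea of Lehmann et al. [16]. Shifting the phases of a group of buses is mentioned in [1] as an ad hoc strategy. This paper shows that combining such shifts is near-optimal on flow-metered networks.

### B. Contributions

Let $\mathbf f$ be the measurement map, $\mathbf v$ the true state and $\mathbf r$ the target. The target state attack of [1] is

$$\mathrm{OPT}(c)=\min_{\mathbf u\in\mathbb C^n}\ h(\mathbf u):=\|\mathbf u-\mathbf r\|_2^2\quad\text{s.t.}\quad\|\mathbf f(\mathbf u)-\mathbf f(\mathbf v)\|_0\le c.\tag{NC-FDIA}$$

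The contributions are as follows:

- A reduction of (NC-FDIA) to graph labeling. It loses a factor $\kappa$ in the budget, with $\kappa\le8$ when all lines carry current and have four flow meters (Theorem 1).
- Polynomial-time algorithms that always return stealthy attacks, with bounds on objective and cardinality relative to the true nonconvex optimum (Theorem 2).
- A proof that the SDP of [1], with an isotropic rank penalty, admits no such cardinality bound (Theorem 3).
- Conditional lower bounds showing that both the order $1/\varepsilon$ and a condition on the measurement set are necessary (Theorem 4).

### C. Organization

Sec. II describes the model and the parameter $\kappa$. Sec. III presents the convexification and the main theorem. Sec. IV gives worst-case examples, and Sec. V concludes. Longer proofs are in the appendices.

### D. Notations

A bar denotes complex conjugation, $(\cdot)^*$ the conjugate transpose, and $\mathrm i$ the imaginary unit. The all-ones vector is $\mathbf 1$, and $\|\cdot\|_0$ counts nonzero entries. In complexity statements, input and output voltages are in polar form, with rational magnitudes and with angles that are rational multiples of $\pi$.

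## II. Vulnerability of AC-based State Estimation

### A. Power system modeling

The grid is a simple graph with $n\ge2$ buses and maximum degree $\Delta\ge 1$. Line $l=(s,t)$ has admittance $y_l\ne0$. As in the analysis of [1], there are no shunts or transformers, and the phase of the spurious state is not pinned at any bus. In state $\mathbf u$, the power entering $l$ at $s$ is

$$S_{st}(\mathbf u)=\bar y_l\,u_s\,\overline{(u_s-u_t)}.\tag{1}$$

A *magnitude meter* reads $|u_k|^2$. A *flow meter* reads the real or imaginary part of some $S_{st}$. An *injection meter* reads the real or imaginary part of $\sum_tS_{kt}$. Each quantity is metered at most once, and the network is *fully metered* if all of them are. The true state $\mathbf v$ is known and has nonzero entries. The target is arbitrary, and $c\ge1$ is an integer.

### B. FDIA framework

An attack $\mathbf b$ is *stealthy* if $\mathbf f(\mathbf v)+\mathbf b$ lies in the range of $\mathbf f$. Every state $\mathbf u$ gives a stealthy attack

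$$\mathbf b(\mathbf u)=\mathbf f(\mathbf u)-\mathbf f(\mathbf v).$$

If the readings also contain noise, the residual at $\mathbf u$ after this attack equals the residual at $\mathbf v$ before it. A meter is *altered* if its entry of $\mathbf b$ is nonzero. The minimum in (NC-FDIA) is attained, because the feasible set is closed and nonempty and $h$ is coercive. A minimizer is called an *oracle state*.

**Definition 1 (Footprint).** A line $(s,t)$ is *rigid* under $\mathbf u$ if $(u_s,u_t)=\theta(v_s,v_t)$ for some $|\theta|=1$. Otherwise it is *broken*. Let $w_l\le8$ be the number of flow meters on $l$ plus the number of injection meters at its ends. Let $a_k\in\{0,1\}$ indicate a magnitude meter at bus $k$. The *footprint* of $\mathbf u$ is

$$C(\mathbf u)=\sum_{l\text{ broken}}w_l+\sum_{k:\,|u_k|\ne|v_k|}a_k .$$

**Lemma 1.** *Every state satisfies $\|\mathbf b(\mathbf u)\|_0\le C(\mathbf u)$.*

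*Proof.* By (1), flows on rigid lines are unchanged. Hence every altered flow or injection meter is counted in the weight of a broken line. The second sum counts the altered magnitude meters. □

The inequality can be strict, since an attacker may exploit cancellations in the AC equations. The following parameter limits what the oracle gains from them.

**Assumption 1.** *An integer $\kappa\ge1$ is given such that some oracle state $\mathbf u^\star$ satisfies $C(\mathbf u^\star)\le\kappa c$.*

Every instance satisfies this for some $\kappa$. The next theorem gives values that do not grow with the size of the grid.

**Theorem 1.** *Assumption 1 holds in the following cases.*

*(a) Every line with $w_l>0$ has all four flow meters and satisfies $v_s\ne v_t$. Then one can take $\kappa=8$, and $\kappa=4$ if these lines have $\Re y_l\ne0$ and $\Im y_l\ne0$. Both values are halved if there are no injection meters.*

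*(b) Every line with $w_l>0$ has a witness set of meters, meaning that the line is rigid under $\mathbf u^\star$ whenever none of them is altered. If each meter lies in at most $d$ witness sets, one can take $\kappa=8d+1$.*

*(c) All magnitudes are metered. Every line with $w_l>0$ has, at one end $s$, either both flow meters, or a real flow meter together with $\Im(\bar y_lv_s\bar v_t)\ge0$ and $\Im(\bar y_lu^\star_s\bar u^\star_t)\ge0$. Then one can take $\kappa=8\Delta+1$.*

*Proof.* See Appendix A. □

Case (a) is the flow metering used in the 30-bus experiment of [1]. The sign condition in (c) holds for inductive lines with moderate angle differences, and it plays the role of the angle condition in [1, Thm. 4].

## III. LP Convexification of the FDIA Problem

### A. Reduction to labeling

Let $\tau_k=e^{\mathrm i(\angle r_k-\angle v_k)}$, with $\tau_k=1$ if $r_k=0$. For $|\theta|=1$,

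$$|\theta v_k-r_k|^2=(|v_k|-|r_k|)^2+|v_k||r_k|\,|\theta-\tau_k|^2.\tag{2}$$

Fix $\delta\in(0,1]$ and put $J=\lceil14/\delta\rceil$. The points $\tau_k$ cut the unit circle into at most $n$ arcs. Divide each arc into $J$ equal parts, and let $\Theta$ be the set of all endpoints, so that $|\Theta|\le nJ$.

A *labeling* $\sigma$ gives each bus $k$ either a rotation $\theta\in\Theta$ or a private label $*_k$ that no other bus may use. It defines a state $\mathbf u^\sigma$, with $u^\sigma_k=\theta v_k$ in the first case and $u^\sigma_k=r_k$ in the second.

Put $d_k(*_k)=0$, and let $d_k(\theta)$ be a rational number between the value (2) and $1+2/J$ times that value. Such a number is computable in polynomial time, since each angle involved is a rational multiple of $\pi$ of polynomial bit length. Define

$$D(\sigma)=\sum_kd_k(\sigma_k),\qquad\Gamma(\sigma)=\sum_{l=(s,t):\,\sigma_s\ne\sigma_t}w_l+\sum_{k:\,\sigma_k=*_k}a_k .$$

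A line whose ends have equal labels is rigid under $\mathbf u^\sigma$. Therefore, by Lemma 1,

$$h(\mathbf u^\sigma)\le D(\sigma),\qquad\|\mathbf b(\mathbf u^\sigma)\|_0\le\Gamma(\sigma).\tag{3}$$

**Lemma 2.** *For every state $\mathbf u$, there is a labeling $\sigma$ with $D(\sigma)\le(1+\delta)h(\mathbf u)$ and $\Gamma(\sigma)\le C(\mathbf u)$.*

*Proof.* See Appendix B. □

The discretization error is multiplicative, so the lemma remains useful however small $\mathrm{OPT}(c)$ is.

### B. Relaxation and rounding

Let $\Lambda$ be the set of all labels. A *fractional labeling* $\mathbf x$ gives each bus $k$ a probability vector $(x_{k\lambda})_{\lambda\in\Lambda}$ supported on $\Theta\cup\{*_k\}$. For $l=(s,t)$, put $z_l=\frac12\sum_\lambda|x_{s\lambda}-x_{t\lambda}|$. The relaxation is the linear program (LP)

$$H=\min_{\mathbf x}\ \sum_{k,\lambda}d_k(\lambda)x_{k\lambda}\quad\text{s.t.}\quad\sum_lw_lz_l+\sum_ka_kx_{k*_k}\le\kappa c.\tag{LP-FDIA}$$

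Under Assumption 1, Lemma 2 gives

$$H\le(1+\delta)\,\mathrm{OPT}(c).\tag{4}$$

**Lemma 3** (Kleinberg and Tardos [10])**.** *Given $\mathbf x$, rational costs $p_k(\lambda)\ge0$ and rational weights $w'_l\ge0$, one can find in deterministic polynomial time a labeling with $x_{k\sigma_k}>0$ for all $k$ and*

$$\sum_kp_k(\sigma_k)+\sum_{l:\,\sigma_s\ne\sigma_t}w'_l\ \le\ \sum_{k,\lambda}p_k(\lambda)x_{k\lambda}+2\sum_lw'_lz_l .$$

*Proof.* See Appendix B, where the argument is included for completeness. □

### C. Performance bounds

**Theorem 2 (Main theorem).** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$ be rational. In each case below, a deterministic algorithm, polynomial in the input length and $1/\varepsilon$, returns a state $\hat{\mathbf v}$ whose stealthy attack $\hat{\mathbf b}=\mathbf b(\hat{\mathbf v})$ satisfies the stated bounds.*

*(i) For every network and target,*

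$$h(\hat{\mathbf v})\le(1+\varepsilon)\,\mathrm{OPT}(c),\qquad\|\hat{\mathbf b}\|_0\le(3+2/\varepsilon)\,\kappa c .$$

*(ii) For every network and target, $h(\hat{\mathbf v})\le(1+\varepsilon)\mathrm{OPT}(c)$ and $\|\hat{\mathbf b}\|_0=O(\kappa c\log n)$, with an absolute implied constant. Altering at most $6\Delta+3$ further meters gives $h(\hat{\mathbf v})\le\mathrm{OPT}(c)$.*

*(iii) If the network is radial, then $h(\hat{\mathbf v})\le(1+\varepsilon)\mathrm{OPT}(c)$ and $\|\hat{\mathbf b}\|_0\le\kappa c$.*

*(iv) If $\tau_k=1$ for all $k$, then $h(\hat{\mathbf v})\le\mathrm{OPT}(c)$ and $\|\hat{\mathbf b}\|_0\le2\kappa c$.*

*Proof.* See Appendix C. □

### D. Discussion of theoretical results

Theorem 2 differs from [1, Thm. 5] in four respects. The benchmark is the global optimum of (NC-FDIA) itself. The approximation factors are known before anything is solved. The number of altered meters is bounded. Stealth holds without a rank condition or an observability condition on the target. Part (iv) covers the voltage sag targets simulated in [1], as well as the voltage collapse objective $\mathbf r=\mathbf 0$.

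Inequality (4) also gives the operator a certificate: no stealthy attack on $c$ meters has objective below $H/(1+\delta)$. In case (a) of Theorem 1, the hypotheses of this certificate can be checked directly from the grid data.

The guarantees are bicriteria, since the returned attack may exceed the budget $c$ by the stated factor. They concern new algorithms rather than the SDP, and they are informative only when $\kappa$ is moderate. The next section examines these three limitations.

## IV. Worst-Case Examples

No simulations are reported. This section instead analyzes explicit families of networks.

Write $f_i(\mathbf u)=\mathbf u^*\mathbf M_i\mathbf u$ with $\mathbf M_i$ Hermitian. The relaxation of [1] is

$$\begin{aligned}\min_{\mathbf u,\mathbf W,\mathbf b}\quad&\operatorname{trace}((\mathbf I+\mathbf M_0)\mathbf W)-2\Re(\mathbf r^*\mathbf u)+\alpha\|\mathbf b\|_1\\\text{s.t.}\quad&\operatorname{trace}(\mathbf M_i\mathbf W)=f_i(\mathbf v)+b_i\ \ \forall i,\qquad\mathbf Z=\begin{bmatrix}1&\mathbf u^*\\\mathbf u&\mathbf W\end{bmatrix}\succeq0 .\end{aligned}\tag{SDP-FDIA}$$

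The design proposed there is $\mathbf M_0=-\mathbf I+\epsilon_0\mathbf r\mathbf r^*+\mathbf L_0$, where $\mathbf L_0\succeq0$ has kernel spanned by $\mathbf r$. Call the penalty *isotropic* if $\mathbf L_0=\mu(\mathbf I-\mathbf r\mathbf r^*/\|\mathbf r\|_2^2)$.

**Theorem 3.** *Consider a fully metered ring of $n\ge8$ buses with identical lines. Let $v_k=\omega^k$ with $\omega=e^{2\pi\mathrm i/n}$, and let $\mathbf r=\mathbf 1$. For every isotropic penalty with $\epsilon_0,\mu>0$ and every $\alpha>0$, every optimal solution of (SDP-FDIA) has $\|\mathbf b\|_0\ge\lfloor n/4\rfloor$.*

*Proof.* See Appendix D. □

Sparse attacks are effective on this ring. If $p$ divides $n$, the state $u_k=\omega^{k\bmod(n/p)}$ breaks at most $p$ lines. Hence $\mathrm{OPT}(8p)\le4\pi^2n/p^2$, whereas $h(\mathbf v)=2n$. Theorem 2(i) with $\varepsilon=1$ comes within a factor of two of this optimum using $O(p)$ meters, independently of $n$.

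The Small-Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer, as stated in [15], is the following. For every $\eta>0$ there is a volume $\delta'>0$ for which it is NP-hard to distinguish graphs having a set of volume $\delta'$ and expansion at most $\eta$ from graphs in which all sets of that volume have expansion at least $1-\eta$.

Call an algorithm a *$(\beta,K)$-approximation* if it runs in polynomial time and always returns a state $\mathbf u$ with $h(\mathbf u)\le\beta\,\mathrm{OPT}(c)$ and $\|\mathbf b(\mathbf u)\|_0\le Kc$.

**Theorem 4.** *Assume P $\ne$ NP.*

*(a) Under SSEH, there is no $(1+\varepsilon,K)$-approximation for any fixed $\varepsilon>0$ and $1\le K<1+1/\varepsilon$. This holds even for fully metered networks that satisfy Theorem 1(a) with $\kappa=4$.*

*(b) For unrestricted measurement sets, there is no $(\beta,K)$-approximation for any constants $\beta,K\ge1$. This holds even for radial networks with $c=1$.*

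*Proof.* See Appendix E. □

For the networks in (a) and $\varepsilon\le1$, the best possible budget factor thus lies between $1+1/\varepsilon$ and $4(3+2/\varepsilon)$. These bounds differ by a factor of at most ten.

## V. Conclusion

On flow-metered networks, the budgeted AC attack problem reduces to graph labeling at a small loss in the budget. This yields stealthy attacks with a priori guarantees and a matching security certificate for the operator. Under SSEH and P $\ne$ NP, the resulting trade-off has the optimal order in $\varepsilon$. The exact constant remains open, as does the extension to shunts and transformers.

## Appendix A: Proof of Theorem 1

*(a)* Equation (1) gives

$$S_{st}+S_{ts}=\bar y_l|u_s-u_t|^2.\tag{5}$$

Suppose that no flow meter of $l$ is altered. Then $|u_s-u_t|=|v_s-v_t|\ne0$, so $u_s-u_t=\theta(v_s-v_t)$ with $|\theta|=1$. Substituting this in $S_{st}(\mathbf u)=S_{st}(\mathbf v)$ gives $u_s=\theta v_s$, and hence $u_t=\theta v_t$. Thus every broken line of positive weight has an altered flow meter.

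Now let $\Re y_l$ and $\Im y_l$ be nonzero, and suppose that at most one flow meter of $l$ is altered. Then the real or the imaginary part of (5) is unchanged, so $|u_s-u_t|$ is unchanged. Both parts of (5) are then unchanged, which rules out a single altered meter. Thus every such broken line has at least two altered flow meters.

Different lines have different flow meters, and the second sum in $C$ counts altered magnitude meters exactly. Since $w_l\le8$, and $w_l\le4$ without injection meters, we get $C(\mathbf u)\le\kappa\|\mathbf b(\mathbf u)\|_0$ for every $\mathbf u$ with the stated values of $\kappa$.

*(b)* Every broken line of positive weight has an altered witness, so there are at most $dc$ such lines. Hence $C(\mathbf u^\star)\le8dc+c$.

*(c)* Take as witnesses the stated flow meters and the magnitude meters at both ends, so that $d\le\Delta$. We have

$$S_{st}=\bar y_l|u_s|^2-\bar y_lu_s\bar u_t .$$

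If the witnesses are unaltered, then $\bar y_lu^\star_s\bar u^\star_t$ and $\bar y_lv_s\bar v_t$ have the same modulus and the same real part. Their imaginary parts also agree, either by the reactive meter or by the sign condition. Together with $|u_s^\star|=|v_s|$ and $|u_t^\star|=|v_t|$, this makes the line rigid. Now apply (b). □

## Appendix B: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Let $|\theta|=1$, and let $\ell$ be the length of an arc containing $\theta$. Move $\theta$ toward the nearer end of this arc until it meets $\Theta$, and call the result $R(\theta)$. Ties are broken by a fixed rule. The displacement is at most $\ell/J$.

No $\tau_k$ lies in the interior of the arc. A shortest circular path from $\theta$ to $\tau_k$ therefore runs to one of the two ends. If it runs to the nearer end, it contains $R(\theta)$, and the distance to $\tau_k$ does not increase. Otherwise it has length at least $\ell/2$, and the distance grows by a factor of at most $1+2/J$.

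The chord length $2\sin(x/2)$ is increasing on $[0,\pi]$, and its ratio to $x$ is decreasing. Hence

$$|R(\theta)-\tau_k|\le(1+2/J)\,|\theta-\tau_k|\quad\text{for all }k.$$

Set $\sigma_k=R(u_k/v_k)$ if $|u_k|=|v_k|$, and $\sigma_k=*_k$ otherwise. The ends of a rigid line receive equal labels, so $\Gamma(\sigma)\le C(\mathbf u)$. By (2),

$$D(\sigma)\le(1+2/J)^3h(\mathbf u)\le(1+14/J)\,h(\mathbf u)\le(1+\delta)h(\mathbf u).\qquad\square$$

### B. Proof of Lemma 3

Buses are labeled in stages. Let $U$ be the set of unlabeled buses and $\hat p_k=\sum_\lambda p_k(\lambda)x_{k\lambda}$. Define a potential as a sum over buses and lines:

- A bus contributes $\hat p_k$ if it is in $U$, and $p_k(\sigma_k)$ otherwise.
- A line contributes $2w'_lz_l$ if both ends are in $U$, zero if its ends have the same label, and $w'_l$ otherwise.

Initially the potential is the right side of the claimed inequality. When $U$ is empty, it is the left side.

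Choose $\lambda\in\Lambda$ and $\vartheta\in(0,1]$ uniformly, and give label $\lambda$ to $A=\{k\in U:x_{k\lambda}\ge\vartheta\}$. The expected change at a bus of $U$ is $|\Lambda|^{-1}\sum_\lambda x_{k\lambda}(p_k(\lambda)-\hat p_k)=0$.

For a line inside $U$, exactly one end lies in $A$ with probability $2z_l/|\Lambda|$. At least one end lies in $A$ with probability $(1+z_l)/|\Lambda|$. Its expected change is therefore

$$w'_l\big(2z_l-2z_l(1+z_l)\big)/|\Lambda|\le0 .$$

The contributions of other lines cannot increase.

An empty $A$ changes nothing, and $A$ is nonempty with positive probability. Hence some pair $(\lambda,A)$ with $A\ne\emptyset$ does not increase the potential. There are at most $n|\Lambda|$ such pairs to try, and at most $n$ stages. □

## Appendix C: Proof of Theorem 2

Put $B=\kappa c$. If $B\ge\sum_lw_l+\sum_ka_k$, return $\mathbf r$. We may therefore assume that $B$ is polynomially bounded. Let $\sigma^\star$ be the labeling that Lemma 2 assigns to $\mathbf u^\star$, so that

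$$D(\sigma^\star)\le(1+\delta)\mathrm{OPT}(c),\qquad\Gamma(\sigma^\star)\le B .$$

By (3), in parts (i)–(iii) it suffices to bound $D$ and $\Gamma$.

*(i)* Set

$$\delta=\frac{\varepsilon^2}{2+3\varepsilon},\qquad\beta=\frac{2+3\varepsilon}{2+\varepsilon},\qquad K=3+\frac2\varepsilon .$$

Then $\beta(1+\delta)=1+\varepsilon$ and $1/\beta+2/K=1$. Let $\mathbf x$ solve (LP-FDIA).

If $H>0$, apply Lemma 3 to the objective $D/(\beta H)+\Gamma/(KB)$. The resulting labeling satisfies

$$\frac{D(\sigma)}{\beta H}+\frac{\Gamma(\sigma)}{KB}\le\frac1\beta+\frac2K=1 .$$

Both terms on the left are nonnegative. Hence $\Gamma(\sigma)\le KB$, and $D(\sigma)\le\beta H\le(1+\varepsilon)\mathrm{OPT}(c)$ by (4).

If $H=0$, apply Lemma 3 to $\Gamma$ alone. Then $\Gamma(\sigma)\le2B$. Also $D(\sigma)=0$, because all chosen labels lie in the support of $\mathbf x$.

*(iii)* On a tree with integer weights, $D$ can be minimized subject to $\Gamma\le B$ by dynamic programming. Root the tree and attach the child subtrees of each bus one at a time. Store the least value of $D$ for each label of that bus and each value of $\Gamma$ up to $B$. Attaching a child requires a minimization over its label and over the split of the budget. The time is polynomial in $n$, $|\Theta|$ and $B$. Taking $\delta=\varepsilon$ and comparing with $\sigma^\star$ proves (iii).

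*(ii)* We use Räcke's theorem [11] in the form given in [17, Secs. 15.2–15.3]. For a connected graph on $n$ vertices with positive rational edge weights, one can compute in polynomial time trees $T_j$ on the same vertex set, and convex coefficients $\lambda_j$, with the following property. Give each tree edge the weight of the graph cut that it induces. Then every vertex set $S$ satisfies

$$\mathrm{cut}(S)\le\mathrm{cut}_{T_j}(S)\ \ \forall j,\qquad\sum_j\lambda_j\,\mathrm{cut}_{T_j}(S)\le\rho\,\mathrm{cut}(S),$$

where $1\le\rho=O(\log n)$.

Apply this to the lines of positive weight, after joining their components by at most $n-1$ auxiliary edges of weight $1/n$. These edges raise $\Gamma(\sigma^\star)$ to at most $B+1\le2B$.

Let $\Gamma_j$ denote $\Gamma$ with the lines replaced by the weighted edges of $T_j$. The weight of the edges separated by a labeling is half the sum of the cuts of its label classes. Hence $\Gamma\le\Gamma_j$ for all labelings, and $\Gamma_j(\sigma^\star)\le2\rho B$ for some $j$.

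All weights are multiples of $1/n$, so the dynamic program of (iii) applies to each $T_j$ with budget $2\rho B$. Run it with $\delta=\varepsilon$ and keep the labeling with least $D$. This proves the first claim.

For the second claim, take $\varepsilon=1/n$ and then replace $\hat v_k$ by $r_k$ at a bus maximizing $|\hat v_k-r_k|$. The objective becomes at most $(1-1/n)(1+1/n)\mathrm{OPT}(c)\le\mathrm{OPT}(c)$. The replacement affects at most one magnitude meter, $4\Delta$ flow meters and $2(\Delta+1)$ injection meters.

*(iv)* Put $\gamma_k=a_k+\sum_{l\ni k}w_l$. By the knapsack dynamic program, find a set $F$ of buses minimizing $\sum_{k\notin F}(|v_k|-|r_k|)^2$ subject to $\sum_{k\in F}\gamma_k\le2B$. Let $\hat{\mathbf v}$ equal $\mathbf r$ on $F$ and $\mathbf v$ elsewhere. Lemma 1 gives $\|\hat{\mathbf b}\|_0\le2B$. Since all $\tau_k=1$, the knapsack value equals $h(\hat{\mathbf v})$.

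Let $F^\star=\{k:|u^\star_k|\ne|v_k|\}$. Every line meeting $F^\star$ is broken under $\mathbf u^\star$, so $\sum_{k\in F^\star}\gamma_k\le2C(\mathbf u^\star)\le2B$. By (2), the knapsack value of $F^\star$ is at most $h(\mathbf u^\star)$. Hence $h(\hat{\mathbf v})\le\mathrm{OPT}(c)$. □

## Appendix D: Proof of Theorem 3

*A symmetric dual solution.* Since $\mathbf I+\mathbf M_0\succ0$, the SDP has a finite and attained minimum. The point $\mathbf Z=\mathbf I$ is strictly feasible, because $\mathbf b$ is free. Hence strong duality holds and the dual optimum is attained. The dual maximizes $-q_0-\boldsymbol\xi^\top\mathbf f(\mathbf v)$ subject to $\|\boldsymbol\xi\|_\infty\le\alpha$ and

$$\mathbf Q=\begin{bmatrix}q_0&-\mathbf 1^\top\\-\mathbf 1&\mathbf Q_0\end{bmatrix}\succeq0,\qquad\mathbf Q_0=\mathbf I+\mathbf M_0+\sum_i\xi_i\mathbf M_i .$$

Every pair of primal and dual optima satisfies $\mathbf Q\mathbf Z=\mathbf 0$ and $\boldsymbol\xi^\top\mathbf b=\alpha\|\mathbf b\|_1$.

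Cyclic shifts of the ring preserve $\mathbf r$, $\mathbf M_0$ and the readings. By averaging, we may take $\boldsymbol\xi$ to be shift-invariant. Then $\sum_i\xi_i\mathbf M_i$ is a Hermitian circulant that couples only neighboring buses. Its eigenvalue on $\boldsymbol\phi_j=(\omega^{jk})_k$ has the form $\chi+\Re(\psi\omega^j)$, with $\chi\in\mathbb R$ and $\psi\in\mathbb C$. For $j\not\equiv0$, the eigenvalue of $\mathbf Q_0$ on $\boldsymbol\phi_j$ is $\mu+\chi+\Re(\psi\omega^j)$.

Write a primal optimum $\mathbf Z$ as the sum of the outer products of vectors $(\zeta_m;\mathbf w_m)$. Then

$$\mathbf Q_0\mathbf w_m=\zeta_m\boldsymbol\phi_0,\qquad\sum_m|\zeta_m|^2=1.\tag{6}$$

*An unaltered block.* Suppose that $\|\mathbf b\|_0<\lfloor n/4\rfloor$. Then some block of four consecutive buses has no altered magnitude meter, and no altered flow meter on its three inner lines. The relaxed flow is $\bar y(W_{ss}-W_{st})$, where $y$ is the common admittance. So on this block, $W_{kk}=1$ and $W_{k,k+1}=\bar\omega$. For each inner line, this gives

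$$\sum_m|w_{m,k+1}-\omega w_{m,k}|^2=0 .$$

Thus each $\mathbf w_m$ agrees on the block with a multiple $\gamma_m\boldsymbol\phi_1$. We show that it agrees on the whole ring.

*Case 1: $(\mu+\chi,\psi)\ne(0,0)$.* The expression $\mu+\chi+\Re(\psi\omega^j)$ vanishes for at most two values of $j$ modulo $n$. By (6), $\mathbf w_m-\gamma_m\boldsymbol\phi_1$ is a combination of at most four of the vectors $\boldsymbol\phi_j$. It vanishes at four consecutive buses, so it is zero by the Vandermonde determinant.

*Case 2: $\psi=0$ and $\chi=-\mu$.* Now $\sum_i\xi_i\mathbf M_i=-\mu\mathbf I$. All flows and injections vanish in the state $\mathbf 1$. Evaluating the quadratic form there shows that each magnitude meter has $\xi_i=-\mu$, and so $\mu\le\alpha$. Therefore

$$\alpha\|\mathbf b\|_1=\boldsymbol\xi^\top\mathbf b=-\mu\sum_k(W_{kk}-1)\le\alpha\sum_k|W_{kk}-1| .$$

The last sum is the magnitude part of $\|\mathbf b\|_1$, so no flow meter is altered. Consequently, for all $k$,

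$$W_{kk}-W_{k,k+1}=1-\bar\omega=W_{k+1,k+1}-W_{k,k+1}.$$

All diagonal entries of $\mathbf W$ are then equal, and they equal one by the block. The block argument now applies to every line, and $\mathbf w_m=\gamma_m\boldsymbol\phi_1$.

In both cases, $\mathbf Q_0\mathbf w_m$ is a multiple of $\boldsymbol\phi_1$. The first equation of (6) forces $\zeta_m=0$ for all $m$, which contradicts the second. □

## Appendix E: Proof of Theorem 4

### A. Proof of part (a)

*The source problem.* Consider a graph on $N$ vertices with symmetric weights $g_{xx'}\ge0$ that sum to one over ordered pairs. Put $\mu(x)=\sum_{x'}g_{xx'}$, which we may assume positive, and $\partial(S)=\sum_{x\in S,\,x'\notin S}g_{xx'}$. By [15, Thm. 3.5], SSEH implies that, for all $q\in\mathbb N$ and $\eta,\gamma>0$, it is NP-hard to distinguish the following cases.

- There are $q$ disjoint sets with $\mu(S_j)=1/q$ and $\partial(S_j)\le(\eta+o(\eta))/q$.
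- Every set satisfies $\partial(S)\ge\Pr[X\ge t>Y]-\gamma$. Here $X,Y$ are standard Gaussians with correlation $1-\eta/2$, and $\Pr[X\ge t]=\mu(S)$.

If $\mu(S)\in[\zeta,1-\zeta]$ for a fixed $\zeta>0$, this probability is $\Omega(\sqrt\eta)$ as $\eta\to0$. To see this, consider the event that $X\in[t,t+\sqrt\eta]$ and that the part of $Y$ independent of $X$ is at least three standard deviations below zero.

Now take unions of the sets $S_j$, choose $\eta$ and $\gamma$ small, and put $\nu=2\eta/\zeta$. For all rational $p\in(0,1)$ and $\zeta\in(0,1/2)$, we obtain a rational $\nu>0$ for which it is NP-hard to distinguish:

- **Yes:** some $S$ has $\mu(S)=p$ and $\partial(S)\le\zeta\nu$.
- **No:** every $S$ with $\zeta\le\mu(S)\le1-\zeta$ has $\partial(S)>\nu$.

Choose $p$ with $\varepsilon/(1+\varepsilon)<p<1/K$. Then choose $\zeta$ so small that

$$(1+\zeta)(1+\varepsilon)(1-p+\zeta)<1-2\zeta,\qquad K(p+2\zeta)<1-2\zeta.\tag{7}$$

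*The network.* Let $L=\lceil\max\{N^2/(\nu\zeta),\,N/\zeta\}\rceil$ and $c=\lfloor8L\nu(p+2\zeta)\rfloor$. Create a clique of buses for each vertex $x$, and one further *anchor* clique. Join distinct cliques $x,x'$ by a *bundle* of $\lceil Lg_{xx'}\rceil$ lines. Join clique $x$ to the anchor by a bundle of $\lceil L\nu\mu(x)\rceil$ lines. There are at most $N^2$ bundles.

Let $R_0$ be an integer exceeding $Kc+1$ plus the total number of bundle lines. Clique $x$ has $n_x=R_0\lceil L\mu(x)\rceil$ buses. With $M=\sum_xn_x$, the anchor has $n_0=\lceil M/\zeta\rceil$ buses. The bundle lines are chosen with pairwise distinct ends. Writing $n(S)=\sum_{x\in S}n_x$, we have

$$|n(S)/M-\mu(S)|\le N/L\le\zeta.\tag{8}$$

Number all buses $1,\dots,n$, and give bus $k$ magnitude one and angle $k/n$ degrees. In each bundle, match the ends on one side in increasing order with those on the other side in decreasing order. The angle differences within a bundle are then distinct modulo $\pi$.

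All admittances equal $1-\mathrm i$, and the network is fully metered. The target equals $\mathbf v$ on the anchor and $\tau\mathbf v$ elsewhere, where $\tau=e^{\mathrm i\pi/180}$. The construction has polynomial size.

*The optimum in a Yes instance.* Rotate the cliques of $S$ by $\tau$. This breaks at most $L\nu p+L\zeta\nu+N^2\le L\nu(p+2\zeta)$ lines, so it alters at most $c$ meters. By (8),

$$\mathrm{OPT}(c)\le|1-\tau|^2M(1-p+\zeta).\tag{9}$$

*Decoding.* Let $\mathbf u$ be the output of a $(1+\varepsilon,K)$-approximation on a Yes instance. By Appendix A, at most $Kc$ lines are broken. Every clique has edge connectivity greater than $Kc$, so its rigid lines connect it. Hence $\mathbf u=\theta_x\mathbf v$ on clique $x$ and $\mathbf u=\theta_0\mathbf v$ on the anchor, with factors of modulus one. Put $T=\{x:\theta_x\ne\theta_0\}$.

Consider a bundle of $k$ lines between cliques with factors $\theta\ne\theta'$. Each of the four flow readings is a constant plus $\Re(\gamma'u_s\bar u_t)$, where $\gamma'\ne0$ depends only on the type of meter. Such a reading is unaltered only if

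$$\Re\big(\gamma'(\theta\bar\theta'-1)v_s\bar v_t\big)=0 .$$

This equation determines $\angle v_s-\angle v_t$ modulo $\pi$. For each type, it therefore holds on at most one line of the bundle.

All other lines at an end of a bundle line are rigid. Each altered flow meter of the bundle is thus accompanied by an altered injection meter at the same bus. The bundle accounts for at least $8(k-1)$ altered meters, and different bundles use different meters. It follows that

$$8\big(L\nu\mu(T)+L\partial(T)-N^2\big)\le Kc .$$

By (7), $\nu\mu(T)+\partial(T)<\nu(1-\zeta)$. Hence $\mu(T)<1-\zeta$ and $\partial(T)<\nu$.

Finally, put $M'=M-n(T)$, so that $M'\le\zeta n_0$. Then

$$h(\mathbf u)\ge n_0|\theta_0-1|^2+M'|\theta_0-\tau|^2\ge\frac{n_0M'}{n_0+M'}|1-\tau|^2\ge\frac{M'}{1+\zeta}|1-\tau|^2 .$$

Together with (9) and (7), this gives $M'/M<1-2\zeta$. By (8), $\mu(T)>\zeta$.

The set $T$ can be read from $\mathbf u$, and its measure and boundary can be checked in polynomial time. A No instance has no set with these properties. The algorithm would therefore distinguish the two cases. □

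### B. Proof of part (b)

We may take $\beta$ and $K$ to be integers. Let positive integers $A_0,A_1,\dots,A_N$ be a Subset Sum instance with required sum $A_0$. Put $M=4\beta(K+1)N$ and $\varphi=\pi/6$.

*The gadget.* Join a center $o$ to buses $j=0,\dots,N$ by lines of admittance $-\mathrm iA_j$. Set $v_o=1$, $v_0=e^{-\mathrm i\varphi}$, and $v_j=e^{\mathrm i\varphi}$ for $j\ge1$. Attach $M$ leaves to each of $o$ and $0$ by lines of admittance $-\mathrm i$, each leaf having the voltage of its parent.

Meter all magnitudes, all flows on the leaf lines, the reactive flows $\Im S_{oj}$, and the real injection at $o$. The target equals $\mathbf v$, except that it is $e^{\mathrm i\varphi}$ at bus $0$ and its leaves.

Suppose that no meter of the gadget is altered. Then all magnitudes are one, and each leaf has the voltage of its parent. Writing $u_j/u_o=e^{\mathrm i\varphi_j}$, we have

$$S_{oj}=A_j\big(-\sin\varphi_j+\mathrm i(1-\cos\varphi_j)\big).$$

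The reactive meters force $\varphi_j=\pm\varphi$. Call $j$ *flipped* if this sign differs from the true one. The injection meter is unaltered exactly when the flipped buses $j\ge1$ have total weight $A_0$ if bus $0$ is flipped, and total weight zero otherwise.

*The reduction.* Take $K+1$ copies of the gadget, link them into a tree by unmetered lines between leaves, and set $c=1$.

If the instance is solvable, keep $u_o=1$ and flip bus $0$ and a solving subset in every copy. No meter is altered. Each flipped bus $j\ge1$ contributes $|e^{\mathrm i\varphi}-e^{-\mathrm i\varphi}|^2=1$ to $h$, and all other buses contribute zero. Hence $\mathrm{OPT}(1)\le(K+1)N$, and the algorithm returns a state with $h\le\beta(K+1)N=M/4$.

If the instance is not solvable, the output still leaves some copy unaltered, and bus $0$ is not flipped in that copy. Its leaves contribute

$$M\big(|u_o-1|^2+|u_o-e^{2\mathrm i\varphi}|^2\big)\ge\tfrac M2|1-e^{2\mathrm i\varphi}|^2=\tfrac M2 .$$

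The objective value of the output therefore decides Subset Sum. □
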